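# Confidence bounds for two-stage stochastic programs under decision-dependent importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sampling-based decomposition when the importance sampler is retuned at every iterate. Costs are nonnegative, the optimal value is positive, and the first-stage region is bounded and of dimension $d$. We construct a lower confidence bound on the optimal value that is valid in finite samples for every such sampler, with no assumption beyond finite means. Suppose further that $n\ge\varepsilon^{-2}$ samples estimate the cost of each fixed decision with mean relative error $\varepsilon$. A suitably tuned procedure then finds a bound and a decision, both with relative error $O(\varepsilon)$, by solving $nd$ subproblems up to logarithmic factors. To this is added a preliminary phase whose cost is independent of $\varepsilon$ and nearly linear in the logarithm of the ratio of the largest to the smallest expected cost. No bound on the variance of the subgradients is required. The term $nd$ cannot be improved in the worst case.

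**Mathematics Subject Classification** 90C15 · 65C05 · 62G15 · 90C60

## 1 Introduction

We are concerned with the problem

$$z^*=\min_{x\in H} z(x),\qquad z(x)=c(x)+E\,Q(x;\Lambda),\tag{1}$$

where $H$ is a bounded polyhedron of dimension $d$, the function $c$ is affine, and

$$Q(x;\Lambda)=\min\{qy:\ Wy=h+Tx,\ y\ge0\}$$

for random data $\Lambda=(q,T,W,h)$. In many applications the expectation is dominated by rare and costly outcomes. Dantzig and Glynn [7] and Infanger [13] therefore combined Benders decomposition with importance sampling, rebuilding the sampling distribution at each iterate so as to estimate the cost of that iterate well.

Glynn and Infanger [9] justified a lower confidence bound for sampled decomposition. Their bound involves the unknown variance of the cost at a minimizer $x^*$, and their treatment of importance sampling uses one fixed distribution. These restrictions are related. A sampler tuned to $x$ can have zero variance at $x$ while its cuts have arbitrarily large variance at $x^*$. On the other hand, every fixed sampler may be exponentially inefficient at some decision. Section 6 gives examples of both.

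This raises the question of whether the ability to *evaluate* each decision efficiently is enough to *optimize* efficiently and to *certify* the result. Our main contribution, Theorem 1, is an affirmative answer for nonnegative costs and $z^*>0$. Its best-known special case concerns samplers with bounded relative error. Suppose that the sampler tuned to $x$ estimates $z(x)$ with coefficient of variation at most $\kappa$, and that $z\le\Gamma z^*$ on $H$, for known $\kappa\ge1$ and $\Gamma\ge e$. At any fixed confidence level,

$$\tilde O\big(\kappa^2d\,(\varepsilon^{-2}+\log\Gamma)\big)\tag{2}$$

subproblems then yield a decision and a lower confidence bound with relative error $\varepsilon$. Here $\tilde O$ hides powers of $\log(d\varepsilon^{-1}\log\Gamma)$. If the assumed $\kappa$ or $\Gamma$ is wrong, the bound may be loose, but it keeps its coverage. The general theorem also admits estimators of infinite variance.

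The confidence intervals of Mak et al. [20] and Bayraksan and Morton [5] are asymptotic and use one sampling distribution. Those of Lan et al. [18] and Guigues et al. [10] are non-asymptotic, but require known bounds on the noise in both values and subgradients. The stochastic cutting-plane method of Marsden et al. [22] also assumes control of the subgradient noise.

The interdependence of sampler and decision has been studied by He et al. [12] and Aolaritei et al. [1], who prove consistency and central limit theorems for adaptive schemes. Deo and Murthy [8] give guarantees, asymptotic in the tail level, for conditional value-at-risk. Lam and Meesena [17] study the configuration of stochastic gradient methods with adaptive variance reduction. One can dispense with assumptions on subgradients by using only the estimated values, but in the worst case this takes at least order $d^2/\varepsilon^2$ evaluations; see Obozov et al. [23]. To our knowledge, no earlier result obtains a cost linear in $d$ from the accuracy of a decision-dependent value estimate alone.

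Several of our tools are borrowed. Exponential weights over a convex set, and the accompanying volume argument, are standard in online optimization [11]. Cuts truncated at zero appear in Asi and Duchi [2]. The use of nonnegativity to control importance weights goes back to adversarial bandits [3]. Our preliminary phase is a randomized center-of-gravity method in the spirit of [6].

Section 2 states the main theorem and develops a confidence bound that holds for any choice of iterates. Section 3 chooses the iterates so that the bound is tight, given the scale of $z^*$. Section 4 removes the need to know that scale and completes the proof. Section 5 contains extensions, and Sect. 6 gives examples and a lower bound on the cost.

## 2 Confidence bounds for decision-dependent sampling: coverage

We identify the affine hull of $H$ with $\mathbb R^d$, where $d\ge1$, and make two standing assumptions.

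**A1.** For each $x\in H$, we have $c(x)\ge0$, $Q(x;\Lambda)\ge0$ a.s., and $z(x)<\infty$. Moreover, $z^*>0$.

The function $Q(\cdot\,;\Lambda)$ is then a.s. polyhedral on $H$ and dominated by the sum of its values at the vertices. Hence $z$ is continuous and convex. Fix a minimizer $x^*$, and let $P$ denote the law of $\Lambda$.

**A2.** For each $x\in H$, we can draw $\Lambda$ from a distribution $\tilde P_x$ and compute a weight $w_x(\Lambda)\ge0$. These satisfy $w_x\,d\tilde P_x\le dP$, with equality on $\{Q(x;\cdot)>0\}$.

Ordinary importance sampling satisfies A2, as do samplers that ignore outcomes having no recourse cost at $x$. All kernels and selections are taken to be measurable.

To *draw a cut at $x$*, we sample $\Lambda$ from $\tilde P_x$, solve one subproblem for an optimal dual vector $\pi$, and form the affine function

$$\ell(y)=c(y)+w_x(\Lambda)\,\pi(h+Ty).$$

Weak duality and A1 give $\ell(y)^+\le c(y)+w_x(\Lambda)Q(y;\Lambda)$ on $H$. Strong duality gives equality at $y=x$. Consequently

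$$E\,\ell(y)^+\le z(y)\quad(y\in H),\qquad \ell(x)\ge0,\qquad E\,\ell(x)=z(x).\tag{3}$$

Sections 2–4 use the cuts only through (3). They therefore apply to any positive continuous convex function on a convex body for which such cuts are available.

Call the sampler **$(n,\varepsilon)$-accurate** if $n\ge\varepsilon^{-2}$ and, for every $x\in H$, independent cuts $\ell_1,\dots,\ell_n$ drawn at $x$ satisfy

$$E\Big|\frac1n\sum_{j=1}^n\ell_j(x)-z(x)\Big|\le\varepsilon z(x).$$

This condition involves each cut only at the point where it was drawn. If $\operatorname{var}\ell(x)\le\kappa^2z(x)^2$ for all $x$, with $\kappa\ge1$, it holds for $n=\lceil\kappa^2/\varepsilon^2\rceil$.

The size of the search problem is measured by

$$S=\{x\in H:z(x)\le2z^*\},\qquad D=\log\frac{\operatorname{vol}H}{\operatorname{vol}S}.$$

For $r\ge1$, contraction toward $x^*$ by the factor $1/r$ maps $\{z\le rz^*\}$ into $S$. Thus

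$$\operatorname{vol}\{x\in H:z(x)\le rz^*\}\le r^d\operatorname{vol}S.\tag{4}$$

In particular, $D\le d\log\Gamma$ when $z\le\Gamma z^*$ on $H$. Throughout, $\varepsilon_0=1/500$, and the constants in $O(\cdot)$ are absolute.

**Theorem 1** *Assume A1 and A2. There is a procedure with inputs $\varepsilon\in(0,\varepsilon_0]$, $\alpha\in(0,1/16]$ and positive integers $n$, $n_0$ and $m>d$ that solves*

$$O\Big(\Big[\,nd\log\frac m\varepsilon+n_0\,m\log^3m\Big]\log\frac1\alpha\Big)\tag{5}$$

*subproblems and returns a number $L$ with the following properties.*

*(a) For every sampler and all inputs, $P(L\le z^*)\ge1-\alpha$.*

*(b) If the sampler is both $(n,\varepsilon)$-accurate and $(n_0,\varepsilon_0)$-accurate, and $m\ge4(D+1)$, then $P(L\ge(1-100\varepsilon)z^*)\ge1-\alpha$.*

*(c) Under the conditions of (b), a further $O(n\log^2(1/\alpha))$ subproblems yield $\hat X\in H$ with $P(z(\hat X)\le(1+100\varepsilon)z^*)\ge1-\alpha$.*

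Taking $n=\lceil\kappa^2/\varepsilon^2\rceil$, $n_0=\lceil\kappa^2/\varepsilon_0^2\rceil$ and $m=\lceil4(d\log\Gamma+1)\rceil$, and rescaling $\varepsilon$, gives (2). Because we require $n\ge\varepsilon^{-2}$, the theorem gains nothing further from a coefficient of variation below one. We have not optimized the constants.

We begin with coverage. Let $(\mathcal F_t)$ be the history of an arbitrary algorithm that chooses $\mathcal F_{t-1}$-measurable points $X_t\in H$ and draws a fresh cut $\ell_t$ at each $X_t$. In place of the usual maximum of averaged cuts, we use the master problem

$$v_t=\min_{x\in H}V_t(x),\qquad V_t(x)=\sum_{s=1}^t\ell_s(x)^+,\qquad V_0=0.$$

This is a linear program. For constants $B>0$ and $\beta\in(0,1)$, define

$$L_N=\min\Big\{\frac{v_N-(\beta^{-1}-1)B}{N},\ \ \min_{1\le t\le N}\frac{v_{t-1}+B}{t}\Big\}.\tag{6}$$

**Theorem 2** *Under A1 and A2, $P(L_N>z^*\text{ for some }N\ge1)\le\beta$.*

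*Proof* By (3), the process $M_t=B+V_t(x^*)-tz^*$ is a supermartingale with $M_0=B$. It decreases by at most $z^*$ in one step. If $\tau=\inf\{t\ge0:M_t<z^*\}$, then $M_{t\wedge\tau}$ is therefore a nonnegative supermartingale.

Suppose that $L_N>z^*$. The second term in (6) gives

$$M_{t-1}\ge B+v_{t-1}-(t-1)z^*>z^*\qquad(1\le t\le N),$$

so $\tau\ge N$. The first term gives $M_N\ge B+v_N-Nz^*>B/\beta$. Hence $\sup_tM_{t\wedge\tau}>B/\beta$. By the maximal inequality for nonnegative supermartingales, this event has probability at most $\beta$. □

The observed master values bound the unobserved process at $x^*$ from below. This is what takes the place of the variance at $x^*$.

## 3 Confidence bounds for decision-dependent sampling: width

We use three standard facts about a real log-concave random variable $U$ with mean $\mu$ and standard deviation $\sigma>0$.

- (F1) Both $P(U\ge\mu)$ and $P(U\le\mu)$ are at least $1/e$ [19, Sect. 5].
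- (F2) The density of $U$ is at most $1/\sigma$ [19, Sect. 5].
- (F3) If $U\ge0$, then $EU^2\le2\mu^2$. This holds for every distribution with increasing failure rate [4].

Affine images of log-concave random vectors are log-concave. Call a point $x$ in the support of a log-concave density $p$ a *$\delta$-center* if $|\ell(x)-E_p\ell|\le\delta\,(\operatorname{var}_p\ell)^{1/2}$ for every affine $\ell$. The mean is a $0$-center. Approximate centers can be computed by polynomial-time random-walk algorithms [19], and this involves no second-stage subproblem.

**Algorithm 1** (inputs $\varepsilon$, $n$, a scale $\zeta>0$, and $\bar D\ge0$)

1. Set
$$\lambda=\frac1{48n\varepsilon\zeta},\qquad N=\Big\lceil96n\Big(3+\bar D+d\log\frac{40}\varepsilon\Big)\Big\rceil,\qquad B=8\varepsilon N\zeta,\qquad\beta=\frac15.$$
2. For $t=1,\dots,N$, let $p_t$ be the density on $H$ proportional to $e^{-\lambda V_{t-1}}$. Choose an $(\varepsilon/9)$-center $X_t$ of $p_t$, and draw one cut $\ell_t$ at $X_t$.
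3. Return $L_N$ and $X_I$, where $I$ is an independent uniform index in $\{1,\dots,N\}$.

**Theorem 3** *Assume A1 and A2. Suppose that the sampler is $(n,\varepsilon)$-accurate with $\varepsilon\le\varepsilon_0$, that $\bar D\ge D$, and that $z^*\le\zeta\le2z^*$. Then*

$$P\big(L_N\ge(1-71\varepsilon)z^*\big)\ge0.9,\qquad P\big(z(X_I)\le(1+80\varepsilon)z^*\big)\ge0.9.$$

The first lemma shows that the progress made by a truncated cut is guaranteed by its value at the center, however steep the cut may be.

**Lemma 1** *Let $U$ be log-concave or constant, with mean $\mu$ and standard deviation $\sigma$. Let $a\ge0$ satisfy $|a-\mu|\le\varepsilon\sigma/9$, where $\varepsilon\le\varepsilon_0$. Then, for all $\lambda>0$,*

$$Ee^{-\lambda U^+}\le1-(1-\varepsilon)\frac{\lambda a}{1+6\lambda a}.$$

*Proof* We use the inequality $1-e^{-u}\ge u/(1+u)$ for $u\ge0$, which already settles the case $\sigma=0$. Let $\sigma>0$, and put $\delta=\varepsilon/9$ and $\gamma=EU^+$.

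Since $\mu\ge-\delta\sigma$, (F1) and (F2) give $P(U>0)\ge1/e-\delta\ge1/3$. Applying (F3) to the law of $U$ given $U>0$, we find that $E(U^+)^2\le2\gamma^2/P(U>0)\le6\gamma^2$. By the Cauchy–Schwarz inequality,

$$1-Ee^{-\lambda U^+}\ge E\frac{\lambda U^+}{1+\lambda U^+}\ge\frac{\lambda\gamma^2}{\gamma+\lambda E(U^+)^2}\ge\frac{\lambda\gamma}{1+6\lambda\gamma}.$$

It remains to show that $\gamma\ge(1-\varepsilon)a$. By (F2), $P(|U-\mu|\le u)\le2u/\sigma$, so $E|U-\mu|\ge\sigma/4$. Hence

$$\gamma\ge E(U-\mu)^+-\delta\sigma\ge\sigma/8-\delta\sigma\ge\sigma/9.$$

Since also $\gamma\ge\mu$, we obtain $a\le\mu+\delta\sigma\le(1+\varepsilon)\gamma$. □

The second lemma converts accuracy into a bound on the mass lost by damping large values. It is in the spirit of Klass's estimates of absolute moments of sums [16].

**Lemma 2** *Let $Y,Y_1,\dots,Y_n$ be iid and nonnegative with mean one. If $n\ge\varepsilon^{-2}$ and $E|n^{-1}\sum_iY_i-1|\le\varepsilon$, then*

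$$E\frac{Y}{1+Y/(4n\varepsilon)}\ge1-4\varepsilon.$$

*Proof* Khintchine's inequality with constant $\sqrt2$ [24], followed by symmetrization, gives

$$E\Big(\sum_i(Y_i-1)^2\Big)^{1/2}\le2\sqrt2\,E\Big|\sum_i(Y_i-1)\Big|\le2\sqrt2\,n\varepsilon.$$

Put $R=(\sum_iY_i^2)^{1/2}$ and $r=4n\varepsilon$. Since $\sqrt n\le n\varepsilon$, the triangle inequality yields $ER\le r$.

Let $R_i$ be defined like $R$ with $Y_i$ omitted. Then $R\le Y_i+R_i$, so $R\ge\sum_iY_i^2/(Y_i+R_i)$, with the convention $0/0=0$. The variable $R_i$ is independent of $Y_i$, and $ER_i\le r$. Jensen's inequality in $R_i$ therefore gives $r\ge nE[Y^2/(Y+r)]$. The claim follows from the identity $Y/(1+Y/r)=Y-Y^2/(Y+r)$. □

*Proof of Theorem 3* Put

$$Z_t=\frac1{\operatorname{vol}H}\int_He^{-\lambda V_t(x)}\,dx,\qquad u_t=\min\{z(X_t),2z^*\},\qquad Y_t=\frac{\ell_t(X_t)}{z(X_t)}.$$

The density $p_t$ is log-concave, and $Z_t/Z_{t-1}=E_{p_t}e^{-\lambda\ell_t^+}$. For each realization of $\ell_t$, apply Lemma 1 with $a=\ell_t(X_t)\ge u_tY_t$. Because $6\lambda u_t\le1/(4n\varepsilon)$, this gives

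$$\frac{Z_t}{Z_{t-1}}\le1-(1-\varepsilon)\lambda u_t\,\frac{Y_t}{1+Y_t/(4n\varepsilon)}.$$

By Lemma 2, the conditional mean of the right side given $\mathcal F_{t-1}$ is at most $1-(1-5\varepsilon)\lambda u_t$. Therefore

$$\Xi_t=Z_t\exp\Big((1-5\varepsilon)\lambda\sum_{s\le t}u_s\Big)$$

is a positive supermartingale with $\Xi_0=1$.

We next compare $Z_t$ with $v_t$. Let $\bar V$ be the average of $V_N$ over $S$. By (3), $E\bar V\le2Nz^*$. Fix $t\le N$ and $\theta\in(0,1)$, and let $x^\circ$ minimize $V_t$. Convexity and nonnegativity give

$$V_t((1-\theta)x^\circ+\theta y)\le v_t+\theta V_N(y)\qquad(y\in S).$$

Integrating over $(1-\theta)x^\circ+\theta S$ and applying Jensen's inequality, we obtain

$$\log Z_t\ge-D-d\log(1/\theta)-\lambda v_t-\lambda\theta\bar V.\tag{7}$$

Take $\theta=\varepsilon/40$. The choice of $N$, together with $\zeta\le2z^*$, ensures that $\lambda^{-1}(3+D+d\log(1/\theta))\le\varepsilon Nz^*$. Hence, for $0\le t\le N$,

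$$v_t\ge(1-5\varepsilon)\sum_{s\le t}u_s-\frac{\varepsilon\bar V}{40}-\varepsilon Nz^*-\frac{\log\Xi_t-3}{\lambda}.\tag{8}$$

With probability at least $1-e^{-3}-1/20\ge0.9$, both $\sup_t\Xi_t\le e^3$ and $\bar V\le40Nz^*$. On this event, (8) and $u_s\ge z^*$ imply

$$v_t\ge tz^*-7\varepsilon Nz^*\qquad(0\le t\le N).$$

Since $\varepsilon N\ge1$, it follows that $v_{t-1}+B\ge tz^*$ for $1\le t\le N$. Also,

$$\frac{v_N-4B}{N}\ge(1-7\varepsilon)z^*-32\varepsilon\zeta\ge(1-71\varepsilon)z^*.$$

This proves the first assertion.

For the second, take expectations in (8) at $t=N$. Use $Ev_N\le EV_N(x^*)\le Nz^*$ and $\log\Xi_N\le\Xi_N-1$. The result is $(1-5\varepsilon)Eu_I\le(1+2\varepsilon)z^*$, so that $E(u_I-z^*)\le8\varepsilon z^*$. By Markov's inequality, $u_I\le(1+80\varepsilon)z^*$ with probability at least $0.9$. In that case $u_I<2z^*$, so $u_I=z(X_I)$. □

## 4 Bounding the scale and the volume ratio

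Theorem 3 requires $z^*$ to be known within a factor of two, and its cost includes the product $nD$. We remove both drawbacks by a preliminary phase that uses only constant-accuracy estimates.

**Algorithm 2** (inputs $n_0$ and $m>d$)

1. Set $K_1=H$, $\theta=1/(4d)$ and $k=\lceil4\log(100m)\rceil$. Perform steps 2–4 for $s=1,\dots,m$.
2. Let $g_s$ be a $(1/50)$-center of the uniform distribution on $K_s$. Draw $y_s$ uniformly from $K_s$, and set $X_s=(1-\theta)g_s+\theta y_s$.
3. Let $\bar\ell_s$ be the average of $kn_0$ independent cuts at $X_s$, and set $a_s=\bar\ell_s(X_s)$.
4. Set $K_{s+1}=K_s\cap\{\bar\ell_s\le a_s\}$. If $\bar\ell_s$ is constant, use instead any closed half-space with $X_s$ on its boundary.
5. With $G=\max_s\bar\ell_s^{\,+}$, return $a_*=\min_sa_s$ and $K=\{x\in H:G(x)\le800ma_*\}$.

**Proposition 1** *Assume A1 and A2.*

*(i) For every sampler, $P(8a_*>z^*,\ x^*\notin K)\le0.01$.*

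*(ii) If the sampler is $(n_0,\varepsilon_0)$-accurate and $m\ge4(D+1)$, then with probability at least $0.96$,*

$$x^*\in K,\qquad \frac{z^*}2\le a_*\le400mz^*,\qquad 0<\operatorname{vol}K\le(200m)^{4d}\operatorname{vol}(K\cap S).$$

*Proof* By (3), $EG(y)\le mz(y)$ for each $y\in H$. By Markov's inequality, each of the following events fails with probability at most $0.01$.

- (E1) $G(x^*)\le100mz^*$.
- (E2) The average of $G$ over $S$ is at most $200mz^*$.

On (E1), the inequality $8a_*>z^*$ implies $x^*\in K$. This proves (i).

For (ii), put $r=640000m^2$. We claim that two further events each fail with probability at most $0.01$.

- (E3) $a_s\ge z(X_s)/2$ for all $s$.
- (E4) For all $s$ with $z(X_s)\le rz^*$, we have $\operatorname{vol}K_s\le100m(4dr)^d\operatorname{vol}S$.

To verify (E3), divide the batch at step $s$ into $k$ blocks of size $n_0$. Each block average is nonnegative, and is at least $0.9z(X_s)$ with conditional probability at least $0.98$. By Hoeffding's inequality, at least $0.6k$ blocks have this property, except with probability $e^{-k/4}\le1/(100m)$. In that case $a_s\ge0.54z(X_s)$.

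To verify (E4), note that $X_s$ is conditionally uniform on a set of volume $(4d)^{-d}\operatorname{vol}K_s$. If the volume inequality fails at step $s$, then by (4) the conditional probability that $z(X_s)\le rz^*$ is at most $1/(100m)$. Summing over $s$ establishes both claims.

We also need the rate at which the sets $K_s$ shrink. The body $(1-\theta)K_s+\theta y_s$ lies in $K_s$, has at least $3/4$ of its volume, and has $X_s$ as a $(1/50)$-center. By (F1) and (F2), each side of any hyperplane through $X_s$ contains a fraction at least $\frac34(1/e-1/50)>\frac14$ of $K_s$. Hence

$$\operatorname{vol}K_{m+1}\le(3/4)^me^D\operatorname{vol}S\le e^{-1}\operatorname{vol}S.$$

Now suppose that (E1)–(E4) hold. By (E2), the set $S'=\{y\in S:G(y)\le400mz^*\}$ has at least half the volume of $S$. Some $y\in S'$ is therefore removed at some step $s$. Every point removed at step $s$ satisfies $\bar\ell_s(y)\ge a_s$, so $a_*\le400mz^*$. By (E3), $a_*\ge z^*/2$. The threshold $\omega=800ma_*$ thus satisfies

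$$400mz^*\le\omega\le rz^*/2.$$

In particular, $K$ contains $S'$, and by (E1) it contains $x^*$.

Let $\nu$ be the first index with $a_\nu\le\omega$. For $x\in K$ and $s<\nu$ we have $\bar\ell_s(x)\le\omega<a_s$, so $K\subseteq K_\nu$. By (E3), $z(X_\nu)\le2\omega\le rz^*$. Event (E4) now gives

$$\operatorname{vol}K\le100m(4dr)^d\operatorname{vol}S\le200m(4dr)^d\operatorname{vol}(K\cap S).$$

Finally, $200m(4dr)^d\le(200m)^{4d}$ because $d<m$. □

We shall repeatedly use the following consequence of Hoeffding's inequality. If an odd number $k$ of independent variables each lie in an interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-k/8}$.

*Proof of Theorem 1* One *replication* consists of the following steps, each using fresh samples.

1. Run Algorithm 2. Put $\bar D=4d\log(200m)$ and $J=\lceil\log_2(800m)\rceil$.
2. For $j=0,\dots,J$, run Algorithm 1 on $K$ in place of $H$, with inputs $(\varepsilon_0,n_0,2^{1-j}a_*,\bar D)$. Repeat each run $k_1$ times, where $k_1$ is the least odd integer exceeding $8\log(100(J+1))$, and take the median of the resulting bounds. Let $\zeta$ be twice the largest of the $J+1$ medians.
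3. Run Algorithm 1 on $K$ with inputs $(\varepsilon,n,\zeta,\bar D)$, obtaining a bound $L'$ and a point $X'$. Output $\min\{8a_*,L'\}$ and $X'$.

If $a_*=0$, if $K$ has empty interior, or if $\zeta\le0$, the replication stops and outputs $0$ together with any feasible point. The three steps solve $O(n_0m\log m)$, $O(n_0d\log^3m)$ and $O(nd\log(m/\varepsilon))$ subproblems, respectively.

Suppose that the output exceeds $z^*$. Then either $8a_*>z^*$ and $x^*\notin K$, or else $x^*\in K$ and $L'>z^*=\min_Kz$. Proposition 1(i) bounds the probability of the first case by $0.01$. Theorem 2, applied conditionally on steps 1 and 2, bounds that of the second by $0.2$. Thus, for any sampler and any inputs, the output is at most $z^*$ with probability greater than $3/4$.

Next assume the conditions of (b), and condition on an outcome of step 1 in the event of Proposition 1(ii). The problem on $K$ has optimal value $z^*$, and its logarithmic volume ratio is at most $\bar D$. One of the scales $2^{1-j}a_*$ lies in $[z^*,2z^*]$.

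By Theorem 2, all medians in step 2 are at most $z^*$, except with probability $0.01$. By Theorem 3, the median at the correct scale is at least $(1-71\varepsilon_0)z^*\ge z^*/2$, except with probability $0.01$. Outside these exceptional events, $\zeta\in[z^*,2z^*]$, and Theorem 3 applies to step 3. Since $8a_*\ge z^*$, each of the inequalities

$$\min\{8a_*,L'\}\ge(1-71\varepsilon)z^*,\qquad z(X')\le(1+80\varepsilon)z^*$$

holds with unconditional probability at least $1-0.04-0.02-0.1>3/4$.

Perform $k_2$ independent replications, where $k_2$ is the least odd integer exceeding $8\log(1/\alpha)$, and let $L$ be the median of their bounds. This proves (5), (a) and (b).

For (c), at least one of the $k_2$ points has cost at most $(1+80\varepsilon)z^*$, except with probability $4^{-k_2}\le\alpha/2$. An average of $n$ fresh samples estimates the cost of a point within relative error $4\varepsilon$ with probability at least $3/4$. The median of $O(\log(k_2/\alpha))$ such averages at each point achieves this error at all $k_2$ points, except with probability $\alpha/2$. The point $\hat X$ with the smallest estimate then satisfies

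$$z(\hat X)\le\frac{1+4\varepsilon}{1-4\varepsilon}(1+80\varepsilon)z^*\le(1+100\varepsilon)z^*.\qquad\square$$

## 5 Extensions

*Extension 1: Unknown likelihood ratios*

Sometimes one can sample outcomes in proportion to their cost without being able to compute the normalizing constant. The sampler then supplies no estimate of $z(x)$, but optimization remains possible.

Write $f=c+Q$. Suppose that at each $x$ we can draw $\Lambda$ from the distribution with density $f(x;\cdot)/z(x)$ relative to $P$. Define the normalized cut

$$\ell(y)=\frac{c(y)+\pi(h+Ty)}{f(x;\Lambda)}.$$

**Proposition 2** *Assume A1, and let $\varepsilon\le\varepsilon_0$. Run step 2 of Algorithm 1 with normalized cuts, $\lambda=\varepsilon$, and $N\ge\varepsilon^{-2}(D+d\log(1/\varepsilon))$. Then a uniformly chosen iterate satisfies $E[z^*/z(X_I)]\ge1-10\varepsilon$.*

*Proof* A normalized cut at $x$ satisfies $\ell(x)=1$ and $E\ell(y)^+\le z(y)/z(x)$. Lemma 1 gives $\log Z_N\le-N\varepsilon(1-7\varepsilon)$. The deterministic inequality (7), with $\theta=\varepsilon$, then gives

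$$v_N\ge(1-8\varepsilon)N-\varepsilon\bar V.$$

Take expectations, using $E\bar V\le2N$ and $Ev_N\le EV_N(x^*)\le N\,E[z^*/z(X_I)]$. □

*Extension 2: Control variates and costs of either sign*

Suppose that $W$ and $q$ are deterministic, that $Eh$ and $ET$ are finite and known, and that $z$ is finite on $H$. For any dual feasible $\pi_0$, the difference $Q(x;\Lambda)-\pi_0(h+Tx)$ is nonnegative. It is the value of the subproblem with cost vector $q-\pi_0W$.

Let $z_0$ be the minimum over $H$ of $c(x)+\pi_0(Eh+(ET)x)$, so that $z_0\le z^*$. If $z_0<z^*$, the shifted objective $z-z_0$ satisfies A1. Our results then apply, with A2, accuracy and relative error all referring to the shifted problem.

*Extension 3: Dropping cuts*

The bound (6) is nondecreasing in each $v_t$, and deleting terms from $V_t$ can only lower $v_t$. Theorem 2 therefore survives any data-dependent rule for discarding cuts from the master problem. The width guarantees assume that all cuts are kept.

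## 6 Examples and a lower bound on the cost

**Example 1** (Exact values do not control the cuts.) Let $H=[0,1]$ and $c=0$, with two equally likely outcomes of costs $2x$ and $2(1-x)$. At $x\in(0,1)$, sample the first outcome with probability $x$. The cut is then $y/x$ or $(1-y)/(1-x)$. Thus $\ell(x)=z(x)=1$ surely, while

$$\operatorname{var}\ell(y)=\frac{(y-x)^2}{x(1-x)}.$$

For every $y$, this is unbounded as $x$ varies.

**Example 2** (The sampler may have to move.) Let $H=[-1,1]^d$, $c=1$ and $Q(x;\xi)=2^d(\xi\cdot x-d+1)^+$, where $\xi$ is uniform on $\{-1,1\}^d$. Only the outcome $\xi=\operatorname{sign}x$ can have positive recourse cost, so a decision-dependent sampler has zero variance. A fixed sampler assigns probability at most $2^{-d}$ to some outcome. With at most $2^{d-1}$ draws, it misses half the cost of the corresponding vertex with probability at least $1/2$.

**Example 3** (An explicit accurate sampler.) Suppose that $Q\le\bar Q\le\rho Q$, and that for each $x$ we can compute $E\bar Q(x;\Lambda)$ and sample in proportion to $\bar Q(x;\cdot)\,dP$. The additive approximations of [7,13] are designed to make these two operations easy. With weight $w_x=E\bar Q/\bar Q$, we have $0\le\ell(x)\le\rho z(x)$. (If $E\bar Q=0$, take $\ell=c$.) Hence (2) holds with $\kappa^2=\rho$.

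For instance, let $Q=\max_{j\le k}\phi_j(x,\xi)^+$ be the largest of $k$ overloads, where $\xi$ is Gaussian and each $\phi_j$ is affine in $x$ and in $\xi$ separately. Following the union-sampling idea of [14], take $\bar Q=\sum_j\phi_j^+$. Both operations reduce to one-dimensional normal calculations, and $\rho=k$. Under A1 the cost is $\tilde O(kd(\varepsilon^{-2}+\log\Gamma))$, in which the rarity of overload enters only through $\log\Gamma$.

We close by showing that the first term of (5) is optimal up to the factor $\log(m/\varepsilon)$. The proof embeds a bandit problem of the kind studied by Mannor and Tsitsiklis [21].

**Theorem 4** *There is an absolute constant $C>0$ with the following property. Let $d\ge1$, $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $\alpha\le1/16$. Consider a procedure that learns about $P$ only by drawing cuts. Suppose that*

$$P(L\le z^*)\ge1-\alpha,\qquad P\big(L\ge(1-100\varepsilon)z^*\big)\ge1/2$$

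*on every $d$-dimensional problem satisfying A1 and A2 with an $(n,\varepsilon)$-accurate sampler and $D=0$. Then, on one such problem, the procedure draws at least $nd\log(1/\alpha)/C$ cuts in expectation.*

*Proof* Let $H$ be the probability simplex in $\mathbb R^{d+1}$, let $c=0$, and put

$$p=\frac4{3(1+n\varepsilon^2)}\le\frac23.$$

An outcome is a pair $(i,\xi)$. The index $i$ is uniform on $\{0,\dots,d\}$, and given $i$, the variable $\xi$ is Bernoulli with mean $p\mu_i$, where $\mu_i\in[3/4,1]$. Set $Q=(d+1)x_i\xi/p$. Then $z(x)=\sum_i\mu_ix_i$ and $D=0$.

At $x$, the sampler chooses $i$ with probability $x_i$, draws $\xi$ from its conditional law, and uses the weight $1/((d+1)x_i)$. Thus $\ell(x)=\xi/p$. Its squared coefficient of variation is $1/(pz(x))-1\le n\varepsilon^2$, so the sampler is $(n,\varepsilon)$-accurate.

Let $P^\circ$ denote the law of the run when all $\mu_i=1$. Let $P^j$ denote its law when $\mu_j$ alone is lowered to $1-\Delta$, where $\Delta=125\varepsilon\le1/4$. The event $\mathcal A=\{L\ge1-100\varepsilon\}$ satisfies $P^\circ(\mathcal A)\ge1/2$ and $P^j(\mathcal A)\le\alpha$.

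Let $N_j$ be the number of draws with index $j$, and write $\operatorname{kl}$ for the relative entropy between Bernoulli laws. The chain rule and the data-processing inequality, in the form of [15, Lemma 1], give

$$E^\circ[N_j]\,\operatorname{kl}\big(p,p(1-\Delta)\big)\ge\operatorname{kl}\big(P^\circ(\mathcal A),P^j(\mathcal A)\big)\ge\frac12\log\frac1\alpha-\log2\ge\frac14\log\frac1\alpha.$$

Since $\operatorname{kl}(u,v)\le(u-v)^2/(v(1-v))$, we have

$$\operatorname{kl}\big(p,p(1-\Delta)\big)\le4p\Delta^2\le10^5/n.$$

Summing over $j$ proves the theorem with $C=4\cdot10^5$. □

## References

1. Aolaritei, L., Van Parys, B.P.G., Lam, H., Jordan, M.I.: Stochastic optimization with optimal importance sampling. arXiv:2504.03560
2. Asi, H., Duchi, J.C.: Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim. **29**, 2257–2290 (2019)
3. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. **32**, 48–77 (2002)
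4. Barlow, R.E., Proschan, F.: Statistical Theory of Reliability and Life Testing. Holt, Rinehart and Winston, New York (1975)
5. Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
6. Bertsimas, D., Vempala, S.: Solving convex programs by random walks. J. ACM **51**, 540–556 (2004)
7. Dantzig, G.B., Glynn, P.W.: Parallel processors for planning under uncertainty. Ann. Oper. Res. **22**, 1–21 (1990)
8. Deo, A., Murthy, K.: Importance sampling for minimization of tail risks: a tutorial. arXiv:2307.04676
9. Glynn, P.W., Infanger, G.: Simulation-based confidence bounds for two-stage stochastic programs. Math. Program. (2013). doi:10.1007/s10107-012-0621-0
10. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592
11. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. **69**, 169–192 (2007)
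12. He, S., Jiang, G., Lam, H., Fu, M.C.: Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631
13. Infanger, G.: Monte Carlo (importance) sampling within a Benders decomposition algorithm for stochastic linear programs. Ann. Oper. Res. **39** (1992)
14. Karp, R.M., Luby, M., Madras, N.: Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms **10**, 429–448 (1989)
15. Kaufmann, E., Cappé, O., Garivier, A.: On the complexity of best-arm identification in multi-armed bandit models. J. Mach. Learn. Res. **17**(1), 1–42 (2016)
16. Klass, M.J.: Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Ann. Probab. **8**, 350–367 (1980)
17. Lam, H., Meesena, W.: Safe start: configuring optimization algorithms for decision-making under extreme risks. arXiv:2608.09872
18. Lan, G., Nemirovski, A., Shapiro, A.: Validation analysis of mirror descent stochastic approximation method. Math. Program. **134**, 425–458 (2012)
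19. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
20. Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
21. Mannor, S., Tsitsiklis, J.N.: The sample complexity of exploration in the multi-armed bandit problem. J. Mach. Learn. Res. **5**, 623–648 (2004)
22. Marsden, A., O'Carroll, L., Sidford, A., Zhang, C.: Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745
23. Obozov, M., Dvinskikh, D., Gasnikov, A.: Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284
24. Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. **58**, 197–208 (1976)
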